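# Nonparametric Proportional Odds Regression Ranks Within a Factor of Four of the Minimum Misranking Probability

Claude

*Autonomous unpublished manuscript*

### Abstract

The proportional odds model is studied as a ranking method, without assuming that the model is correct. With three ordinal categories and an unrestricted score function, its population fit is known to minimize the probability of misranking a pair. We show that, for any number of categories and any distribution, this fit has at most four times the minimum misranking probability. An approximate fit incurs an additional term of at most six times the square root of its excess negative log likelihood. The factor four in this bound cannot be replaced by 1.54. No constant factor is valid for the proportional hazards model, ordinal regression boosting, support vector ordinal regression, or least squares on labels or ranks. For two samples, we also show that the fitted odds ratio $\psi$ solves a weighted pairwise comparison equation, and we derive sharp bounds on the ratio $\Omega$ of concordant to discordant pairs. With groups of equal size and $1\le\Omega<\infty$, they read $\sqrt\psi\le\Omega\le\psi$, however badly proportionality fails.

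## 1 Introduction

Ordinal responses such as product ratings, relevance grades and disability scales are often collected in order to rank instances. A natural measure of performance is the probability that a pair of instances is put in the wrong order. This probability is difficult to minimize directly. A common substitute is to fit an ordinal regression model, most often the proportional odds model of McCullagh (1980), and to sort by its score. The model describes a whole conditional distribution by one number, so it is seldom correct. What does the resulting ranking achieve when the model is wrong?

For two categories the answer is complete. The conditional probability of the upper category gives an optimal ranking (Clémençon et al. 2008), and excess logistic risk controls excess ranking risk (Kotłowski et al. 2011, Agarwal 2014). Uematsu and Lee (2013) found that exact optimality persists with three categories: the nonparametric proportional odds fit minimizes the misranking probability under every distribution. Their argument uses explicit formulas for both the fit and the optimal ranking function. They left the case of more categories open, and proposed multipartite regret bounds as a direction for further work.

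With four or more categories, pairwise preferences between instances can form cycles, and no general formula for the optimal ranking is available (Nowak-Vila et al. 2023, Lukasik et al. 2025). Convex ranking surrogates are also known to be inconsistent in broad settings (Duchi et al. 2010). Positive results for simple scores therefore restrict the distribution. Clémençon et al. (2013) assume monotone likelihood ratios. Nowak-Vila et al. (2023) treat families with transitive preferences, and outside those families they use a method whose prediction step is computationally expensive.

Our aim is a guarantee for the proportional odds model that needs no such assumption. Write $R(f)$ for the misranking probability of a score $f$ and $R^*$ for its infimum. Let $\mathcal E$ be the expected negative log likelihood of a fit in excess of the best attainable within the model, with the score function unrestricted. We prove that

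$$R(f)\le 4R^*+6\sqrt{\mathcal E}$$

for every distribution and every number of categories. The bound has no term for misspecification, since $\mathcal E$ vanishes at the population fit even when that fit is far from the truth. We then show that five other standard itemwise methods admit no constant factor for this criterion.

We also determine what the size of a fitted score difference says about pairwise comparisons in two samples. Its sign is known to agree with that of the centered Wilcoxon statistic, because the latter is the score statistic of the model (McCullagh 1980). Harrell (2020) observed in simulations that the fitted odds ratio also tracks the concordance probability closely when proportionality fails. We obtain an exact pairwise equation for the fitted odds ratio. From it we derive sharp bounds, for every allocation of the two groups, on the ratio of concordant to discordant pairs.

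The closest constant-factor results come from rank aggregation. Coppersmith et al. (2010) proved a factor of five for sorting by weighted wins when the two weights of each pair sum to one. Tied ordinal labels violate that condition, and Section 4.4 shows that the conclusion then fails. If the full conditional distributions are available, one can draw a sequence of labels for each instance and sort lexicographically. This adaptation of an algorithm of Ailon (2010) has a factor of two in expectation. Our result concerns a deterministic score obtained by fitting one real function with an itemwise convex loss. We know of no earlier guarantee for such a method that is uniform over distributions and numbers of categories.

Section 2 reviews the setting, and Section 3 gives the main bound. Section 4 treats other ordinal regression methods, and Section 5 the two-sample problem. Section 6 concludes. The longer proofs are in the Appendix.

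## 2 Review of Multipartite Ranking

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, $K\ge2$, and let $(X',Y')$ be an independent copy. Put $p_j(x)=P(Y=j|X=x)$ and $\pi_j=P(Y=j)$. All misranking costs in this paper equal one. The risk of a measurable ranking function $f:\mathcal X\to\mathbb R$ is

$$R(f)=P(Y>Y',\,f(X)<f(X'))+\tfrac12P(Y>Y',\,f(X)=f(X')),$$

and $R^*=\inf_fR(f)$. The normalized risk $R_0(f)=R(f)/P(Y>Y')$ is one minus the concordance index. Ratios of risks are the same on either scale.

Define

$$W(x,x')=\sum_{i>j}p_i(x)p_j(x'),\qquad \iota(x,x')=I(f(x)<f(x'))+\tfrac12I(f(x)=f(x')).$$

Then $R(f)=E[\iota(X,X')W(X,X')]$. Since $\iota(x,x')+\iota(x',x)=1$,

$$R^*\ge R_{\rm pair}:=\tfrac12E\min\{W(X,X'),W(X',X)\}.$$

The quantity $R_{\rm pair}$ is the risk of an oracle that orders each pair separately and need not be transitive.

### 2.1 Proportional Odds Model

Take thresholds $-\infty=\theta_0<\theta_1<\dots<\theta_{K-1}<\theta_K=\infty$, and let

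$$q_j(t)=\frac1{1+e^{t-\theta_j}},\qquad d_j=\theta_j-\theta_{j-1}.$$

The model represents $P(Y\le j|x)$ by $q_j(f(x))$. The loss of a score $t$ for a label $y$ is

$$-\log\{q_y(t)-q_{y-1}(t)\}=-\log(1-e^{-d_y})-\log q_y(t)-\log\{1-q_{y-1}(t)\},\tag{1}$$

which is jointly convex in $(t,\theta)$. Let $L(f,\theta)$ be its expectation at $(f(X),Y)$, and set

$$\mathcal E(f,\theta)=L(f,\theta)-\inf_{g,\vartheta}L(g,\vartheta).$$

The infimum is over all measurable $g$ and all thresholds $\vartheta$. A pair with $\mathcal E=0$ is called a *population fit*. Our main bound does not require one to exist.

The derivative of (1) in $t$ is $-r_y(t)$, where

$$r_j(t)=q_j(t)+q_{j-1}(t)-1\in(-1,1).$$

This is the ordinal residual of Li and Shepherd (2012). It increases in $j$ and decreases in $t$. A population fit makes

$$\bar r(x)=\sum_jp_j(x)r_j(f(x))$$

vanish almost surely. For $K=3$, Uematsu and Lee (2013) solved this equation and showed that $f$ is an increasing function of $(p_2+p_3)/(p_1+p_2)$, which minimizes $R$.

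## 3 Extension to Any Number of Categories

**Theorem 1.** *For every $K\ge2$, every distribution of $(X,Y)$, every measurable $f$ and all thresholds $\theta$,*

$$R(f)\le4R_{\rm pair}+6\sqrt{\mathcal E(f,\theta)}.$$

*In particular, every population fit satisfies $R(f)\le4R^*$.*

To see where the factor comes from, suppose that the median label of $x$ is strictly below that of $x'$. Then $W(x',x)\ge1/4$, so placing $x$ below $x'$ costs at most three times as much as the better choice. The same constant is familiar from nontransitive dice (Usiskin 1964).

The proportional odds score need not follow the medians, and many instances may share a median. The first lemma recovers the factor three for this score, apart from a charge for pairs of categories that lie close together on the fitted scale. Let

$$m_j=\tfrac12(\theta_{j-1}+\theta_j),\qquad k(s)=(1-\tanh s)^{3/2},$$

with $m_1=-\infty$, $m_K=\infty$ and $k(\infty)=0$. For $a,b\in[-1,1]$, define

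$$w(a)=3-2|a|-\frac a2,\qquad H(a,b)=a\,w(-b)-b\,w(a).$$

Note that $0<w\le3$.

**Lemma 1.** *For all thresholds, all $t\in\mathbb R$ and all categories $i,j$,*

$$I(i>j)\le3I(i<j)+I(i>j)\,k(m_i-m_j)+H(r_i(t),r_j(t)).$$

The term $H$ is a difference of two products, like the expression behind the ratio formula of Uematsu and Lee (2013). Under independent labels, its expectation is controlled by the two mean residuals.

The second lemma uses the fact that the thresholds are also fitted. The likelihood packs much probability into a short part of the scale only when many instances have labels on both sides of that part. Such instances force errors on every ranking, including the pairwise oracle.

**Lemma 2.** *For every $(f,\theta)$,*

$$\sum_{i>j}\pi_i\pi_j\,k(m_i-m_j)\le R_{\rm pair}+\tfrac52\sqrt{\mathcal E(f,\theta)}.$$

Together the lemmas give the factor $3+1$. Some loss relative to the three-category case is unavoidable.

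**Proposition 1.** *If $R(f)\le CR^*+C'\sqrt{\mathcal E(f,\theta)}$ holds for all $K$, all distributions and all $(f,\theta)$, then $C\ge8/\pi-1>1.54$. For exact population fits, the supremum of $R(f)/R^*$ is at least $4/\pi$.*

### 3.1 Comparison with a Given Ranking Function

The excess $\mathcal E$ refers to all measurable scores. To compete with one ranking function $h$, less is needed. Applying Theorem 1 with $(f(X),h(X))$ in place of $X$ gives the following.

**Corollary 1.** *Let $\mathcal E_h$ be the supremum of the reductions in $L(f,\theta)$ obtainable by changing the thresholds and replacing $f$ with a measurable function of $(f,h)$. Then*

$$R(f)\le4R(h)+6\sqrt{\mathcal E_h}.$$

Thus any competitor whose risk is below $R(f)/4$ can be used to improve the likelihood.

### 3.2 Finite Samples

Because Theorem 1 does not involve $K$, it can be applied to an empirical distribution in which each distinct response is a category. In the next result $Y$ may be any real random variable.

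**Corollary 2.** *Fix a measurable partition of $\mathcal X$ into $M$ cells, and let $\mathcal H$ be the functions constant on each cell. Given $n\ge2$ independent observations, fit the proportional odds model over $\mathcal H$, to within $\varepsilon$ of the infimum of the average loss. The fitted score $\hat f$ satisfies*

$$E\,R(\hat f)\le4\min_{h\in\mathcal H}R(h)+12\sqrt\varepsilon+\sqrt{\frac{2M\log M}{n}}.$$

## 4 Relation to Other Ordinal Regression Methods

Theorem 1 does not extend to itemwise convex losses in general. The comparison below concerns unit costs; some of these methods are optimal for other cost schemes (Uematsu and Lee 2013).

**Theorem 2.** *The ratio $R(f)/R^*$ is unbounded over distributions when $f$ is the population fit, with unrestricted score function, of any of the following:*

*(i) the proportional hazards model for grouped responses, with $K=3$;*

*(ii) ordinal regression boosting, with $K$ unrestricted;*

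*(iii) support vector ordinal regression, with $K=2$;*

*(iv) least squares on the labels, with $K$ unrestricted;*

*(v) least squares on the midranks of the labels, with $K=3$.*

The following examples prove the theorem.

### 4.1 Proportional Hazards Model

Here $P(Y>j|x)$ is modeled as $\exp(-e^{\theta_j-f(x)})$, and the log likelihood is concave (Pratt 1981). Take two instances $u$ and $v$ with probabilities $1-\mu$ and $\mu=e^{-1/\epsilon}$, and let

$$p(u)=(0,1,0),\qquad p(v)=(1-\epsilon,0,\epsilon).$$

Fix $f(v)=0$. The terms from $v$ keep the ordered thresholds bounded on superlevel sets of the log likelihood. The term from $u$ then bounds $f(u)$ and keeps the thresholds apart, so a maximizer exists.

At $f(u)=0$, the best thresholds reproduce the marginal distribution of $Y$. At that point the derivative of the log likelihood in $f(u)$ is

$$-(1-\pi_1)\log(1-\pi_1)+\pi_3\log\pi_3\le\mu(1-\epsilon)+\mu\epsilon\log\mu<0.$$

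By concavity, every maximizer has $f(u)<f(v)$. Since $P(Y>Y')\le\mu$, we get $R_0(f)\ge(1-\mu)(1-\epsilon)$. As $\epsilon\to0$, the concordance index of the fit tends to zero, while that of $-f$ tends to one.

### 4.2 Ordinal Regression Boosting

The loss of Lin and Li (2006) is $e^{\theta_{y-1}-t}+e^{t-\theta_y}$, with equal thresholds allowed. Let $X$ be uniform on $\{2,\dots,K-1\}$. Let $Y=X$ with probability $1-2/K$, and let $Y=1$ and $Y=K$ each have conditional probability $1/K$.

All $\pi_j$ equal $1/K$, and the gradient of the risk vanishes at $f=0$, $\theta_1=\dots=\theta_{K-1}=0$. The risk contains a strictly convex function of each $f(x)-\theta_1$, so every minimizer has constant $f$. Hence $R(f)=(1-1/K)/4$. Ranking by $X$ errs only when $Y=K$ or $Y'=1$, so $R^*\le2/K$.

### 4.3 Support Vector Ordinal Regression

For $K=2$, the methods of Shashua and Levin (2003) and Chu and Keerthi (2007) both reduce to hinge loss classification. Take two instances with probabilities $1-\epsilon$ and $\epsilon$, and with $p_2=\epsilon^2$ and $p_2=1/3$, respectively. For small $\epsilon$ both receive the score $\theta_1-1$, so $R(f)=\pi_1\pi_2/2\sim\epsilon/6$. Placing the second instance above the first gives $R^*\le2\epsilon^2$.

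### 4.4 Least Squares

For regression on the labels, use the example of Section 4.1 with the top label renamed $K$ and $\epsilon=2/K$. Then $E[Y|v]>2=E[Y|u]$, and the same conclusion follows as $K\to\infty$.

For regression on the midranks $P(Y<j)+\pi_j/2$, take three instances with probabilities $1-2\epsilon,\epsilon,\epsilon$ and label distributions

$$(1,0,0),\qquad(0,1,0),\qquad(4\epsilon,0,1-4\epsilon).$$

The mean midrank is at least $1-3\epsilon/2$ for the second instance and at most $1-2\epsilon$ for the third. Thus $R(f)\ge\epsilon^2(1-4\epsilon)$, whereas the listed order has risk at most $6\epsilon^3$.

## 5 Relation to Pairwise Ranking in Two Samples

We now turn from the order of the fitted scores to the size of their difference. Let $\mathcal X=\{0,1\}$ and $\lambda_x=P(X=x)>0$, and delete any empty categories. Let $U_0,U_1$ be independent uniform variables on $(0,1)$, and let $Y_x$ be the $U_x$-quantile of the distribution of $Y$ given $X=x$. Put

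$$W_+=P(Y_1>Y_0),\qquad W_-=P(Y_1<Y_0),\qquad\Omega=W_+/W_-.$$

Throughout this section we assume $W_+\ge W_->0$. The first inequality is a choice of labeling, and the second excludes separated groups.

The ratio $\Omega$ is the generalized odds ratio of Agresti (1980), also called the win ratio (Pocock et al. 2012). Minimizing the pairwise logistic loss of RankNet (Burges et al. 2005) over pairs with distinct labels gives the score difference $\log\Omega$. The proportional odds fit gives $f(1)-f(0)=\log\psi$, where $\psi$ is the fitted common odds ratio.

**Theorem 3.** *The two-sample population fit exists and is unique up to a common shift. If $\Omega=1$, then $\psi=1$. If $\Omega>1$, then $\psi$ is the unique root in $(1,\infty)$ of*

$$E\left[\frac{\operatorname{sgn}(Y_1-Y_0)}{\{1+(\psi-1)(\lambda_0(1-U_0)+\lambda_1U_1)\}^2}\right]=0.\tag{2}$$

The thresholds have disappeared from (2). For every $K$, the itemwise likelihood balances concordant against discordant pairs, with explicit weights. This leads to sharp bounds.

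**Theorem 4.** *In the same setting, let $\lambda=\min(\lambda_0,\lambda_1)$ and*

$$\chi=\frac{\lambda+(1-\lambda)\psi}{1-\lambda+\lambda\psi}.$$

*Then*

$$\sqrt{\psi/\chi}\le\Omega\le\psi\chi.$$

*For every $\lambda$ and $\psi>1$, three categories suffice to attain the lower bound and to approach the upper bound. For groups of equal size,*

$$\sqrt\psi\le\Omega\le\psi.$$

With equal groups, the proportional odds score difference therefore lies between one and two times the pairwise logistic one. The theorem also applies to empirical distributions, so it holds exactly for the maximum likelihood estimate in any $2\times K$ table without separation. Table 1 evaluates the bounds.

Table 1: Sharp limits for the win ratio $\Omega$, given the fitted odds ratio $\psi$

| $\psi$ | Allocation 1:1 | Allocation 2:1 |
|---|---|---|
| 1.5 | 1.22 to 1.50 | 1.15 to 1.71 |
| 2 | 1.41 to 2.00 | 1.26 to 2.50 |
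| 3 | 1.73 to 3.00 | 1.46 to 4.20 |

## 6 Conclusion

The exact ranking optimality of the proportional odds model with three categories has a counterpart for every number of categories. With unit costs and an unrestricted score, the population fit is within a factor of four of the minimum risk, and the bound is stable under approximate fitting. None of the five alternatives in Section 4 has this property. In two samples, the fitted odds ratio retains a precise pairwise meaning under misspecification.

We have not found the best constant in Theorem 1, which lies between $8/\pi-1$ and $4$. For a restricted class such as linear scores, the approximation error of the class remains part of $\mathcal E$. Unequal costs, censored responses and covariate-adjusted versions of Theorem 4 are left for further study.

## Appendix

### Proof of Lemma 1

Write $a=r_i(t)$ and $b=r_j(t)$. Expanding the definition gives

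$$H(a,b)=\begin{cases}3(a-b)+ab,&ab\ge0,\\ 3(a-b)+5ab,&b<0<a,\\ 3(a-b)-3ab,&a<0<b.\end{cases}$$

If $i=j$, then $H=a^2\ge0$. If $i<j$, then $H\ge-3$. This is clear when $ab\ge0$, and otherwise $H=-3+3(1+a)(1-b)$.

It remains to show that $1-H\le k(s)$ when $i>j$, where $s=m_i-m_j$. We may assume $1-H>0$. We will use the Taylor bound

$$(1-z)^{3/2}\ge1-\tfrac32z+\tfrac38z^2,\qquad0\le z\le1.\tag{3}$$

Let $T=\operatorname{artanh}$ and $v_l=2q_l(t)-1$. Then

$$r_l(t)=\tfrac12(v_{l-1}+v_l),\qquad m_l-t=T(v_{l-1})+T(v_l).$$

For $z\ge0$, the function $h\mapsto T(z+h)+T(z-h)$ is nondecreasing on $0\le h<1-z$. Thus widening a category around a fixed nonnegative residual cannot decrease its midpoint.

**Case 1: $0\le b<a$.** The identity

$$1-H=4(1-a)-2(1-b)-(1-a)(1-b)$$

shows that $2a-b<1$. Since $v_{i-1}\ge b$, the widening property gives $m_i-t\le T(2a-b)+T(b)$. It also gives $m_j-t\ge2T(b)$. Hence $\tanh s\le\tau$, where $\tau\in(0,1)$ is defined by $2a-b=(b+\tau)/(1+b\tau)$. Substituting for $a$,

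$$1-H=(1-b^2)\,\frac{2-3\tau+b\tau}{2(1+b\tau)}.$$

It suffices to bound this by $(1-\tau)^{3/2}$.

If $\tau\le1/2$, put $c=1-3\tau/2\ge1/4$. The fraction equals $c+b\tau(1/2-c)/(1+b\tau)$, which is at most $c+b\tau/4$. Therefore, by (3),

$$1-H\le c-\frac{b^2}4+\frac{b\tau}4\le c+\frac{\tau^2}{16}\le(1-\tau)^{3/2}.$$

If $\tau\ge1/2$, maximizing a quadratic in $1-b$ gives

$$1-H=\frac{1+b}{1+b\tau}\,(1-b)\Big\{1-\tau-\frac{\tau(1-b)}2\Big\}\le\frac2{1+\tau}\cdot\frac{(1-\tau)^2}{2\tau}.$$

This is at most $(1-\tau)^{3/2}$, because $\sqrt{1-\tau}<3/4\le\tau(1+\tau)$.

**Case 2: $b<a\le0$.** Reflect the thresholds about $t$. This replaces $(a,b)$ by $(-b,-a)$ and preserves $H$ and $s$, so Case 1 applies.

**Case 3: $b<0<a$.** Put $\delta=a-b$. We have

$$5(1-H)=(3-5a)(3+5b)-4>0.$$

Both factors lie in $[-2,3]$, so both are positive and their average exceeds 2. Thus $\delta<2/5$.

Let $v=v_j\in[b,a]$. Widening category $i$ until its lower end is $v$ gives

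$$s\le T(2a-v)+T(v-2b).$$

The two arguments are nonnegative and sum to $2\delta<1$. Since $T$ is convex on $[0,1)$ and $T(0)=0$, we obtain $s\le T(2\delta)$. By (3),

$$1-H\le1-3\delta+\tfrac54\delta^2\le(1-2\delta)^{3/2}\le k(s).\qquad\square$$

### Proof of Lemma 2

Assume $\mathcal E=\mathcal E(f,\theta)<\infty$. The second derivative of (1) in $t$ is at most $1/2$. Replacing $f$ by $f+2\bar r$ therefore lowers $L$ by at least $E\bar r(X)^2$, and so

$$E|\bar r(X)|\le\sqrt{\mathcal E}.\tag{4}$$

For the interior categories $2\le j\le K-1$, define

$$\ell_j=e^{d_j}-1,\qquad g_j=\min(\ell_j,\pi_j/2),\qquad B=\sum_{j=2}^{K-1}\frac{\pi_jg_j}{\ell_j}.$$

We bound the sum in the lemma by $B$, and then bound $B$.

**Step 1.** The function $k$ is convex on $[0,\infty)$. For $s\ge0$, put $e_s=1-\tanh s$. The substitution $1-\tanh u=e_sz$ gives

$$\int_s^\infty k(u)\,du=e_s^{3/2}\int_0^1\frac{\sqrt z}{2-e_sz}\,dz\le e_s\int_0^1\frac{\sqrt z}{2-z}\,dz\le\frac{e_s}2,$$

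since the last integral is $2\sqrt2\log(1+\sqrt2)-2=0.492\ldots$.

Fix an interior category $i$. Jensen's inequality on each other interior interval $(\theta_{j-1},\theta_j)$ yields

$$\sum_{j\ne i}d_j\,k(|m_i-m_j|)\le2\int_{d_i/2}^\infty k(u)\,du\le\frac2{e^{d_i}+1}\le\frac{d_i}{\ell_i}.\tag{5}$$

The last step is $\tanh(d_i/2)\le d_i/2$.

Only interior categories of positive probability contribute to the sum in the lemma. For each pair of them, apply

$$1\le\min\Big(1,\frac z2\Big)+\min\Big(1,\frac1{2z}\Big),\qquad z=\frac{\pi_id_j}{\pi_jd_i}.$$

Using $k\le1$ and (5), we get

$$\begin{aligned}\sum_{i>j}\pi_i\pi_jk(m_i-m_j)&\le\sum_i\pi_i\sum_{j\ne i}k(|m_i-m_j|)\min\Big(\pi_j,\frac{\pi_id_j}{2d_i}\Big)\\&\le\sum_i\pi_i\min\Big(1,\frac{\pi_i}{2\ell_i}\Big)=B.\end{aligned}$$

**Step 2.** For $s\ge0$, replace each finite threshold $\theta_i$ by $\theta_i+s\sum_{2\le j\le i}g_j$. This widens category $j$ by $sg_j$. Let $\Phi(s)$ be the resulting value of $L$, with $f$ fixed.

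The second derivative of $-\log(1-e^{-d})$ is $(e^d-1)^{-2}+(e^d-1)^{-1}$, which decreases in $d$. Each threshold moves at speed at most $1/2$, and the last two terms of (1) each have second derivative at most $1/4$ in their threshold. Hence

$$\Phi''(s)\le\sum_j\pi_jg_j^2(\ell_j^{-2}+\ell_j^{-1})+\frac18\le\frac32+\frac18<2.$$

It follows that $\mathcal E\ge-s\Phi'(0)-s^2$ for all $s\ge0$, and therefore $-\Phi'(0)\le2\sqrt{\mathcal E}$.

Differentiating (1) gives $-\Phi'(0)=B-\sum_jg_jE\phi_j(X)$, where

$$\phi_j=\sum_{i>j}p_iq_{i-1}-\sum_{i\ge j}p_i(1-q_i)=\bar r+\sum_{i<j}p_i(1-q_i)-\sum_{i\le j}p_iq_{i-1},$$

with $p_i=p_i(x)$ and $q_i=q_i(f(x))$. The two expressions imply

$$\phi_j(x)\le\min\{P(Y>j|x),P(Y<j|x)\}+|\bar r(x)|.$$

For every $x'$,

$$\sum_jp_j(x')\min\{P(Y>j|x),P(Y<j|x)\}\le\min\{W(x,x'),W(x',x)\}.$$

Since $g_j\le\frac12Ep_j(X')$, these bounds and (4) give

$$\sum_jg_jE\phi_j(X)\le R_{\rm pair}+\tfrac12\sqrt{\mathcal E}.$$

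Consequently $B\le R_{\rm pair}+\frac52\sqrt{\mathcal E}$. $\square$

### Proof of Theorem 1

Fix $x,x'$ with $f(x)\le f(x')$, and take $t=f(x)$. Since the residuals decrease in $t$,

$$\sum_ip_i(x)r_i(t)=\bar r(x),\qquad\sum_jp_j(x')r_j(t)\ge\bar r(x').$$

By the product form of $H$ and the bounds $0<w\le3$,

$$\sum_{i,j}p_i(x)p_j(x')H(r_i(t),r_j(t))\le3|\bar r(x)|+3|\bar r(x')|.$$

Averaging Lemma 1 now gives

$$\begin{aligned}W(x,x')\le{}&3\min\{W(x,x'),W(x',x)\}+3|\bar r(x)|+3|\bar r(x')|\\&+\sum_{i>j}p_i(x)p_j(x')k(m_i-m_j).\end{aligned}$$

Indeed, the lemma gives this with $W(x',x)$ in place of the minimum, and it is trivial with $W(x,x')$ there.

Multiply by $\iota(x,x')$ and integrate. The first line on the right is symmetric in $(x,x')$, so multiplication by $\iota$ halves its expectation. On the second line use $\iota\le1$. Thus

$$R(f)\le3R_{\rm pair}+3E|\bar r(X)|+\sum_{i>j}\pi_i\pi_jk(m_i-m_j).$$

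By (4) and Lemma 2, this is at most $4R_{\rm pair}+\frac{11}2\sqrt{\mathcal E}$. $\square$

### Proof of Proposition 1

Let $\mathcal X=\{1,\dots,n\}$ and $K=2n$. Put $a_l=\frac12\cos\frac{\pi l}{2n}$ and $b_l=\frac12\sin\frac{\pi l}{2n}$, and define

$$P(X=l,Y=l)=a_{l-1}-a_l,\qquad P(X=l,Y=n+l)=b_l-b_{l-1}.$$

Take $f=0$ and the thresholds that reproduce the marginal distribution of $Y$. The threshold derivatives of $L$ vanish. The two possible residuals of instance $l$ are $-(a_{l-1}+a_l)$ and $b_{l-1}+b_l$, so

$$P(X=l)\,\bar r(l)=(a_l^2+b_l^2)-(a_{l-1}^2+b_{l-1}^2)=0.$$

By convexity, this is a population fit.

The score $h(l)=l$ errs only when $Y>n\ge Y'$ and $X\le X'$. Hence

$$R(h)=\sum_{l=1}^n(a_{l-1}-a_l)\frac{b_{l-1}+b_l}2\longrightarrow\frac\pi{16},$$

the area of a quarter disc of radius $1/2$. Since $P(Y>Y')\to1/2$, we have $R(0)\to1/4$ and $R(-h)\to1/2-\pi/16$.

The first limit proves the claim for exact fits. For the other claim, use $f=-\epsilon h$ with the same thresholds. Its risk is $R(-h)$, and $\mathcal E\to0$ as $\epsilon\downarrow0$. Letting $\epsilon\downarrow0$ and then $n\to\infty$ gives $C\ge8/\pi-1$. $\square$

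### Proof of Corollary 2

Let $\hat R$ be the risk under the empirical distribution. Theorem 1, with the cell index as covariate, gives $\hat R(\hat f)\le4\hat R(h)+6\sqrt\varepsilon$ for all $h\in\mathcal H$. If all responses coincide, this holds trivially.

For fixed $h$ we have $E\hat R(h)=(1-1/n)R(h)$. Changing one observation changes $\hat R(h)$ by at most $1/n$. The bounded differences inequality (McDiarmid 1989) gives

$$E\exp[s\{E\hat R(h)-\hat R(h)\}]\le e^{s^2/(8n)}.$$

There are at most $M^M$ orderings of the cells with ties, so

$$E\max_{h\in\mathcal H}\{(1-1/n)R(h)-\hat R(h)\}\le\sqrt{\frac{M\log M}{2n}}.$$

Combine these bounds and divide by $1-1/n\ge1/2$. $\square$

### Proof of Theorem 3

Write $n_{xj}=P(X=x,Y=j)$, and set $f(0)=0$ and $f(1)=\beta$.

**Existence and sign.** By (1), $L$ is strictly convex in $(\beta,\theta)$. Indeed, a direction of zero curvature must preserve every finite gap and every difference between a score and a finite threshold that appears in the loss, and hence is zero. Also $L\to\infty$ as any gap closes.

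Along a feasible ray with direction $(b,\vartheta)$, the risk stays bounded only if $\vartheta_{j-1}\le bx\le\vartheta_j$ whenever $n_{xj}>0$. Here the $\vartheta_j$ are nondecreasing, and conditions on infinite thresholds are omitted. The assumption $W_->0$ forces $b\le0$, and $W_+>0$ forces $b\ge0$. Since every category is nonempty, $\vartheta=0$ as well. Thus a unique minimizer exists.

At $\beta=0$ and the marginal thresholds, the threshold derivatives vanish and

$$\partial L/\partial\beta=-\lambda_0\lambda_1(W_+-W_-).$$

By convexity, the minimizer has $\beta=0$ if $\Omega=1$ and $\beta>0$ if $\Omega>1$.

**Elimination of the thresholds.** For $\psi=e^\beta>1$, put

$$s_j=q_j(0)+\psi\{1-q_j(0)\},\qquad\delta_j=\log(s_{j-1}/s_j).$$

Then $s_0=\psi$, $s_K=1$ and $\sum_j\delta_j=\beta$. The map $(\beta,\theta)\mapsto\delta$ is a diffeomorphism onto $(0,\infty)^K$. The fitted probabilities of category $j$ in groups 0 and 1 are

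$$\frac{s_{j-1}-s_j}{\psi-1}\qquad\text{and}\qquad\frac{\psi(s_j^{-1}-s_{j-1}^{-1})}{\psi-1}.$$

These equal

$$\frac{\sinh(\delta_j/2)}{\sinh(\beta/2)}\exp\Big\{\mp\frac12\sum_i\operatorname{sgn}(j-i)\delta_i\Big\},$$

with the minus sign for group 0. Setting $D_j=\sum_i\operatorname{sgn}(i-j)(n_{1i}-n_{0i})$, we obtain

$$-L=\sum_j\pi_j\log\sinh(\delta_j/2)+\frac12\sum_jD_j\delta_j-\log\sinh(\beta/2).$$

The stationarity equations are

$$\pi_j\coth(\delta_j/2)+D_j=\frac{\psi+1}{\psi-1},\qquad j=1,\dots,K.$$

Define

$$\xi_j=(\psi-1)\sum_{i>j}n_{0i},\qquad\eta_j=(\psi-1)\sum_{i\le j}n_{1i},$$

$$l_j=1+\xi_j+\eta_{j-1},\qquad u_j=1+\xi_{j-1}+\eta_j,\qquad z_j=1+\xi_j+\eta_j.$$

Then $u_j-l_j=(\psi-1)\pi_j$ and $u_j+l_j=\psi+1-(\psi-1)D_j$. The stationarity equations thus become $e^{\delta_j}=u_j/l_j$, and they imply

$$\psi=\prod_{j=1}^K\frac{u_j}{l_j}.\tag{6}$$

Conversely, any root $\psi>1$ of (6) defines a stationary point through $\delta_j=\log(u_j/l_j)$. That point must be the unique minimizer.

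**Pairwise form.** Represent $(U_0,U_1)$ by the point

$$(\xi,\eta)=(\psi-1)\,(\lambda_0(1-U_0),\ \lambda_1U_1),$$

which is uniform on $[0,\xi_0]\times[0,\eta_K]$. Let $\mathcal C$ and $\mathcal D$ be the regions where $Y_1>Y_0$ and $Y_1<Y_0$. In the strip $\eta_{j-1}<\eta<\eta_j$, they are given by $\xi>\xi_{j-1}$ and $\xi<\xi_j$, respectively, up to null sets.

Put $z=1+\xi+\eta$. For twice continuously differentiable $\varphi$, integration over the strips gives

$$\iint_{\mathcal C}\varphi''(z)=\varphi(\psi)+\sum_{j=1}^{K-1}\varphi(z_j)-\sum_{j=1}^K\varphi(u_j),$$

$$\iint_{\mathcal D}\varphi''(z)=\varphi(1)+\sum_{j=1}^{K-1}\varphi(z_j)-\sum_{j=1}^K\varphi(l_j).$$

Subtracting,

$$\iint_{\mathcal C}\varphi''(z)-\iint_{\mathcal D}\varphi''(z)=\varphi(\psi)-\varphi(1)-\sum_j\{\varphi(u_j)-\varphi(l_j)\}.\tag{7}$$

With $\varphi=-\log$, equation (6) is therefore equivalent to

$$\iint_{\mathcal C}z^{-2}=\iint_{\mathcal D}z^{-2},\tag{8}$$

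which is (2). $\square$

### Proof of Theorem 4

The case $\psi=1$ is immediate, so assume $\psi>1$. Keep the preceding notation, and put $\alpha=(\psi-1)\lambda$ and $\gamma=(\psi-1)(1-\lambda)$. Then

$$\alpha\le\gamma,\qquad\psi=1+\alpha+\gamma,\qquad\chi=\frac{1+\gamma}{1+\alpha}.$$

For a rectangle with sides parallel to the axes, direct integration gives

$$\iint z^{-2}=\log\Big(1+\frac{\text{area}}{z_{\min}z_{\max}}\Big),\tag{9}$$

where $z_{\min}$ and $z_{\max}$ are the extreme values of $z$ on the rectangle.

**Lower bound.** Interchange the axes if necessary, so that the full rectangle is $[0,\alpha]\times[0,\gamma]$. The region $\mathcal D$ lies to the left of a nonincreasing boundary $\xi=h(\eta)$ with mean $\alpha W_-$. The region $\mathcal C$ lies to the right of such a boundary with mean $\alpha(1-W_+)$.

For any nonincreasing $h:[0,\gamma]\to[0,\gamma]$ with mean $\bar h$,

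$$\int_0^\gamma\frac{d\eta}{1+\eta+h(\eta)}\le\int_0^\gamma\frac{d\eta}{1+\eta+\bar h}.\tag{10}$$

To see this, choose a random $S\in[0,\gamma]$ with $P(S>\eta)=h(\eta)/\gamma$ almost everywhere. Then $ES=\bar h$, and

$$\eta+h(\eta)=\bar h+E\{\eta-S+\gamma I(\eta<S)\}.$$

For fixed $S$, the expression in braces is a rotation of $[0,\gamma)$, which preserves Lebesgue measure. Jensen's inequality gives (10).

By (10), straightening the boundary cannot increase $\iint_{\mathcal D}z^{-2}$ and cannot decrease $\iint_{\mathcal C}z^{-2}$. From (8) and (9),

$$\frac{W_-}{1+\gamma+\alpha W_-}\le\frac{W_+}{\psi\{1+\alpha(1-W_+)\}}.\tag{11}$$

Since $W_++W_-\le1$, we have $W_-\le1/(1+\Omega)\le1-W_+$. Hence

$$\Omega\ge\psi\,\frac{\Omega+1+\alpha}{(1+\gamma)\Omega+\psi},$$

which rearranges to $\Omega^2\ge\psi/\chi$.

**Upper bound.** Let $\omega$ be the density of the image under $z$ of area on $\mathcal C$ minus area on $\mathcal D$. It is continuous and piecewise linear on $[1,\psi]$, and it vanishes at both ends. Let $N(z)$ count the intervals $[l_j,u_j]$ that contain $z$. Integration by parts in (7) shows that

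$$\omega'=N-1\quad\text{almost everywhere}.$$

The interval $[l_j,u_j]$ contains $z_{j-1}$ and $z_j$, so the union $I_1$ of these intervals is an interval. Thus $\omega=1-z$ to the left of $I_1$, $\omega$ is nondecreasing on $I_1$, and $\omega=\psi-z$ to its right.

Add the interval $J=[1+\alpha,1+\gamma]$, whose endpoints are $z_0$ and $z_K$. The $K+1$ intervals cover the steps of the closed walk $z_0,z_1,\dots,z_K,z_0$. They therefore cover the range of that walk at least twice. Every interval meets this range, so the covering number is nonincreasing as one moves away from it. Hence the set $I_2$ of points covered at least twice is an interval.

On $I_1\setminus I_2$ we have $N=1$, so $\omega$ equals its minimum or its maximum there. Consequently

$$\omega'(z)\ge1-I(z\in J)\tag{12}$$

for almost every $z\in I_1$ with $\min\omega<\omega(z)<\max\omega$.

We have $\int\omega>0$ and, by (8), $\int\omega z^{-2}=0$. So $\omega$ takes both signs. Choose $z_*\in I_1$ with $\omega(z_*)=0$. Write $\omega_\pm$ for the positive and negative parts of $\omega$, and define

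$$A_\pm=\int\omega_\pm,\qquad Q=\int\omega_+z^{-2}=\int\omega_-z^{-2}.$$

Let $J_+$ and $J_-$ be the integrals of $1/z$ over the parts of $J$ to the right and left of $z_*$. Then $J_++J_-=\log\chi$.

For $0<y<\max\omega$, the set $\{\omega>y\}$ is an interval $(a(y),\psi-y)$. By (12),

$$\int_0^y\frac{ds}{a(s)}=\int_{z_*}^{a(y)}\frac{\omega'(z)}z\,dz\ge\log\frac{a(y)}{z_*}-J_+.$$

Set

$$F(y)=\exp\int_0^y\Big\{\frac1{a(s)}-\frac1{\psi-s}\Big\}ds.$$

The preceding bound gives $F(y)\ge e^{-J_+}a(y)(\psi-y)/(z_*\psi)$. Hence, almost everywhere,

$$F'(y)\ge\frac{e^{-J_+}}{z_*\psi}\{\psi-y-a(y)\}.$$

Integration over level sets shows that $F(\max\omega)=e^Q$ and that the expression in braces integrates to $A_+$. Thus

$$e^Q-1\ge\frac{e^{-J_+}A_+}{z_*\psi}.\tag{13}$$

For $0<y<-\min\omega$, the set $\{\omega<-y\}$ is an interval $(1+y,b(y))$. Now (12) gives $\int_0^yds/b(s)\ge\log\{z_*/b(y)\}-J_-$. The function

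$$G(y)=\exp\int_0^y\Big\{\frac1{1+s}-\frac1{b(s)}\Big\}ds$$

therefore satisfies $G(y)\le e^{J_-}(1+y)b(y)/z_*$, and so $G'(y)\le e^{J_-}\{b(y)-1-y\}/z_*$. Integrating,

$$e^Q-1\le\frac{e^{J_-}A_-}{z_*}.\tag{14}$$

From (13) and (14), $A_+/A_-\le\psi\chi$. The areas of $\mathcal C$ and $\mathcal D$ are $A_++c$ and $A_-+c$ for some $c\ge0$, and $A_+>A_-$. Hence $\Omega\le A_+/A_-\le\psi\chi$.

**Sharpness.** Fix $\lambda$ and $\psi>1$, and take $K=3$. By Theorem 3, it suffices to construct distributions satisfying (8).

First concentrate the larger group on category 2. Split the smaller group between categories 1 and 3 so that $\Omega=\s\!qrt{}$ is the value $(\psi/\chi)^{1/2}$. Both boundaries are constant and $W_++W_-=1$. Equality therefore holds in (11), and this is (8).

Next concentrate the smaller group on category 2. Give the larger group probabilities in categories 1 and 3 such that $W_-=\epsilon$ and $W_+=\Omega\epsilon$, with its remaining mass in category 2. By (9), equation (8) holds when

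$$\Omega=\frac{\psi(1+\gamma)}{1+\alpha+\gamma(1+\psi)\epsilon}.$$

This tends to $\psi\chi$ as $\epsilon\to0$. $\square$
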